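\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\fL}{f_{\mathcal{LT}}}
\newcommand{\fE}{f_{\mathcal{E}}}

\title{On the Number of Small-Weight Gates Whose Sum Approximates a Threshold Gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold gate with $n$ binary inputs may require exponentially large weights, but a depth-2 circuit with polynomially large weights can always replace it. The best size bound known to us for this replacement is $\tilde O(n^5)$, due to Amano and Maruoka (2005). We reduce it to $O(n^{5/2})$ by a randomized construction. Moreover, a suitably scaled sum of the first-layer gates approximates the original gate on every input, which allows the second layer to be merged into the next gate of a network.

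For such approximations the exponent is optimal. For $1/\mathrm{poly}(n)\le\epsilon\le1/3$, the worst-case number of polynomial-weight threshold gates whose scaled sum, with coefficients $\pm1$, approximates a threshold gate within $\epsilon$ is $\tilde\Theta(n^{5/2}/\epsilon)$. For approximating the indicator of a linear equation, it is $\tilde\Theta(n^{3/2}/\epsilon)$. If only equations may be summed, a threshold gate takes $\tilde\Theta(n^3)$ of them for constant $\epsilon$. We do not prove matching lower bounds for depth-2 circuits whose output sum is only required to have the correct sign.
\end{abstract}

\section{Introduction}

A linear equation or inequality in $n$ binary variables may have very large coefficients. One way to avoid them is to write many constraints with small coefficients and to count how many are satisfied. This raises three questions. How many constraints replace one equation? How many replace one inequality? How small can their coefficients be?

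As an example, take the equation $x_1+2x_2+4x_3+8x_4=5$. Reducing it modulo $3$, $5$ and $7$ gives
\begin{equation}\label{eq:example}
\begin{bmatrix}1&-1&1&-1\\1&-1&1&-1\\1&2&-1&-2\\1&2&-3&1\end{bmatrix}
\begin{bmatrix}x_1\\x_2\\x_3\\x_4\end{bmatrix}
=\begin{bmatrix}2\\-1\\0\\-2\end{bmatrix}.
\end{equation}
The modulus $3$ takes two rows because two right-hand sides are possible. The solution $(1,0,1,0)$ satisfies three rows, and every other binary vector satisfies at most one. Hence the number of satisfied rows, divided by $3$, is within $1/3$ of the indicator of the equation. We determine, up to logarithmic factors, how large such a description must be in the worst case.

Throughout, ``small'' means polynomial in $n$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. The letter $C$ denotes an arbitrary fixed constant, on which implied constants may depend.

\subsection{Threshold Gates and Depth-2 Circuits}

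For $w\in\mathbb Z^n$, $b\in\mathbb Z$ and $x\in\{0,1\}^n$, the \emph{linear threshold} and \emph{exact threshold} functions are
\begin{equation}\label{eq:f}
\fL(x)=\one\{w\cdot x\ge b\},\qquad \fE(x)=\one\{w\cdot x=b\}.
\end{equation}
Their weights and biases can always be chosen with $O(n\log n)$ bits \cite{muroga,babai}. Both are special cases of an \emph{interval gate} $\one\{a\cdot x\in I\}$, where $a\in\mathbb Z^n$ and $I$ is an interval. Conversely,
\begin{equation}\label{eq:two}
\one\{u\le a\cdot x\le v\}=\one\{a\cdot x\ge u\}+\one\{-a\cdot x\ge-v\}-1,
\end{equation}
so an interval gate costs at most two linear threshold gates.

Siu and Bruck \cite{siu} simulated a threshold gate with small weights in depth 3, and Goldmann, H{\aa}stad and Razborov \cite{ghr} achieved depth 2. The depth-2 simulation was made explicit in \cite{gk} and simplified in \cite{hof}. Amano and Maruoka \cite{am} then obtained explicit circuits with $\tilde O(n^5)$ gates in general and $O(n^3/\log n)$ gates for COMPARISON.

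Kilic, Sima and Bruck \cite{ksb} treated these problems in terms of systems of linear equations and reduced the weights needed for EQUALITY and COMPARISON. They asked whether similar constructions exist for general threshold functions. That question is our starting point.

\subsection{Sums of Gates as Approximations}

\begin{definition}
A \emph{sum} of size $m$ and weight $W$ is a function $P=c_0+\sum_{j=1}^m c_jg_j$, where $c_0\in\mathbb R$, $c_1,\dots,c_m\in\{-1,1\}$, and the $g_j$ are interval gates with weights in $\{-W,\dots,W\}$. It is \emph{positive} if $c_0=0$ and $c_1=\dots=c_m=1$.
\end{definition}

Gates may repeat, so an integer coefficient is allowed at the cost of its absolute value.

\begin{definition}
A sum $P$ is an \emph{$\epsilon$-simulation} of a Boolean function $f$ if there is a scale $T>0$ such that $|P(x)/T-f(x)|\le\epsilon$ for all $x\in\{0,1\}^n$.
\end{definition}

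System \eqref{eq:example} is a positive $1/3$-simulation of size $4$. Comparing a $1/3$-simulation with $T/2$ gives a depth-2 circuit for $f$ with a MAJORITY gate on top. With a smaller $\epsilon$, the comparison can be omitted and $P$ fed directly to the next gate. Approximations of this kind are the reason that large weights can be removed from a constant-depth circuit at the cost of a single layer \cite{ghr,gk}.

Our lower bounds use only two parameters of a sum.

\begin{definition}
Let $f$ be non-constant. The \emph{gap} and the \emph{spread} of a sum $P$ with respect to $f$ are
\[
\gamma=\min_{f=1}P-\max_{f=0}P,\qquad
\sigma=\max_{f=0}P-\min_{f=0}P.
\]
We say that $P$ \emph{separates} $f$ if $\gamma>0$, in which case $\gamma\ge1$.
\end{definition}

An $\epsilon$-simulation with $\epsilon\le1/3$ satisfies
\begin{equation}\label{eq:gs}
\gamma\ge T/3,\qquad \sigma\le2\epsilon T.
\end{equation}

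\subsection{Scales, Multiples and Repetitions}

The bound $n^{5/2}$ is a product of three factors. The value $w\cdot x-b$ can lie at about $n$ different scales. Each scale is tested modulo a small number, and about $\sqrt n$ multiples of the modulus must be tried. Finally, the whole test is repeated about $n$ times so that it is correct on all inputs.

Testing scales by congruences goes back to \cite{ghr,gk,hof}. Our savings have two sources. Rounding the weights at random reduces the number of multiples from $n$ to $\sqrt n$. Using an independent modulus at each scale keeps the errors of different scales from accumulating. The lower bound shows that no sum of gates can improve on the product, even with negative coefficients.

Our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item In Section~\ref{sec:constr}, we construct small-weight $\epsilon$-simulations of size $\tilde O(n^{5/2}/\epsilon)$ for all linear threshold functions, and of size $\tilde O(n^{3/2}/\epsilon)$ for all exact threshold functions, whenever $n^{-C}\le\epsilon\le1/3$.
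\item In Section~\ref{sec:bounds}, we prove that both sizes are optimal for small-weight $\epsilon$-simulations, up to logarithmic factors. For constant $\epsilon$, we also show that simulating a linear threshold function by equations alone takes size $\tilde\Theta(n^3)$, and that positive polynomial-size simulations take weight $\tilde\Theta(n^{3/2})$, in the worst case.
\item In Section~\ref{sec:neural}, we obtain small-weight depth-2 circuits with $O(n^{5/2})$ gates for all linear threshold functions. Unlike those of \cite{am}, they come from a random choice.
\end{itemize}

\begin{table}[t]
\caption{Worst-Case Size of Small-Weight $1/3$-Simulations}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c||c|c|}
\hline
\textbf{Function}&\textbf{Gates}&\textbf{Upper Bound}&\textbf{Lower Bound}\\
\hline\hline
$\fL$&Linear&$O(n^{5/2})$&$\Omega(n^{5/2}/\log^4n)$\\
$\fL$&Exact&$O(n^3\log^{3/2}n)$&$\Omega(n^3/\log^4n)$\\
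$\fE$&Either&$O(n^{3/2})$&$\Omega(n^{3/2}/\log^4n)$\\
\hline
\end{tabular}
\end{table}

\section{Size-efficient Constructions for Arbitrary Weights}\label{sec:constr}

For real $z$, let $\rd z$ be the random integer in $\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$ with mean $z$. Every rounding uses fresh randomness. We add a constant input $x_0=1$ for the bias. By Hoeffding's inequality, for fixed $z_i$ and $x$,
\begin{equation}\label{eq:hoeff}
\Pr\Big(\Big|\sum_{i=0}^n(\rd{z_i}-z_i)x_i\Big|\ge s\Big)\le2\exp\Big(-\frac{2s^2}{n+1}\Big).
\end{equation}
It is enough to build a random sum that works well on each fixed input.

\begin{lemma}\label{lem:amp}
Let $G$ be a random sum with $\E\exp|G(x)-f(x)|\le\exp(\epsilon/2)$ for every $x$. Then adding $T=\lceil4n/\epsilon\rceil$ independent copies of $G$ gives an $\epsilon$-simulation of $f$ at scale $T$, with probability at least $1-2^{-n}$.
\end{lemma}
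\begin{proof}
By Markov's inequality, the errors at a fixed $x$ add up to more than $\epsilon T$ with probability at most $\exp(-\epsilon T/2)\le\exp(-2n)$. Take a union bound over $x$.
\end{proof}

We first treat a single equation.

\begin{theorem}\label{th:exact}
Let $n^{-C}\le\epsilon\le1/3$. Every exact threshold function has a positive $\epsilon$-simulation by exact threshold gates, of size $O(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,n^{3/2})$ and weight $O(\epsilon^{-1}n\log n)$.
\end{theorem}
\begin{proof}
Write $f=\one\{F=0\}$, where $F(x)=\sum_{i=0}^nw_ix_i$ has integer coefficients and $|F|\le2^{O(n\log n)}$. Let $Q=\lceil C_1\epsilon^{-1}n\log n\rceil$, and let $q$ be a uniformly random prime in $[Q,2Q]$. There are $\Omega(Q/\log Q)$ such primes, and a nonzero value of $F$ is divisible by $O(n\log n/\log Q)$ of them. For a large constant $C_1$, it is therefore divisible by $q$ with probability at most $\epsilon/4$.

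Put $v_i=\rd{w_i/q}$ and $a_i=w_i-qv_i$, so that $|a_i|\le2Q$. With $k_0=\lceil\sqrt{(n+1)\ln(8/\epsilon)}\rceil$, define
\[
G(x)=\sum_{|k|\le k_0}\one\{a\cdot x+qk=0\}.
\]
Then $G(x)\in\{0,1\}$ and $a\cdot x=F(x)-q\,(v\cdot x)$. If $F(x)\ne0$, then $G(x)=0$ unless $q$ divides $F(x)$. If $F(x)=0$, then $v\cdot x$ has mean zero, and $G(x)=1$ unless $|v\cdot x|>k_0$. By \eqref{eq:hoeff}, this also has probability at most $\epsilon/4$. Hence $\E\exp|G(x)-f(x)|\le1+\epsilon/2$, and Lemma~\ref{lem:amp} applies.
\end{proof}

For an inequality, we cut the positive axis into windows whose endpoints have ratio $B$, and we test each window with its own real modulus.

\begin{theorem}\label{th:linear}
Let $n^{-C}\le\epsilon\le1/3$, and let $2\le B\le n$ be an integer. Every linear threshold function has a positive $\epsilon$-simulation of size and weight
\[
O\big(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,Ln^{3/2}\big)
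\quad\text{and}\quad
O\big(\epsilon^{-2}BL\sqrt{n\log n}\big),
\]
where $L=O(n\log n/\log B)$. Each of its intervals contains $O(\epsilon^{-1}B\sqrt{n\log n})$ integers.
\end{theorem}
\begin{proof}
Write $f=\one\{F\ge1\}$, where $F(x)=\sum_{i=0}^nw_ix_i$ has integer coefficients and $|F|<B^L$. Set $\delta=\epsilon/100$ and
\begin{gather*}
s=\Big\lceil\sqrt{(n+1)\ln(2(L+1)/\delta)}\Big\rceil,\qquad S=\lceil s/\delta\rceil,\\
Q=\lceil20BS(L+1)/\delta\rceil,\\
k_0=1+\Big\lceil\sqrt{(n+1)\ln(2/\delta)}\Big\rceil.
\end{gather*}
Choose $\beta$ uniformly in $[0,1)$, and put $\alpha_l=SB^{\beta-l}$ for $l=0,\dots,L$. Independently for each $l$, choose $q_l$ so that $1/q_l$ is uniform in $[1/(2Q),1/Q]$, and put
\[
v_{li}=\rd{\alpha_lw_i/q_l},\qquad a_{li}=\rd{\alpha_lw_i-q_lv_{li}}.
\]
Thus $|a_{li}|\le2Q+1$. Our random sum is $G=\sum_{l=0}^LY_l$, where
\[
Y_l(x)=\sum_{|k|\le k_0}\one\{S\le a_l\cdot x+q_lk<BS\}.
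\]
Since $q_l>BS$, each $Y_l$ is $0$ or $1$.

Fix $x$. Let $y_l=\alpha_lF(x)$ and $Z_l=\one\{S\le y_l<BS\}$. Then $\sum_lZ_l=f(x)$. We have
\[
a_l\cdot x+q_lk=y_l+E_l-q_l(V_l-k),
\]
where $V_l=v_l\cdot x$ and $E_l$ is the total error of the second rounding. Call $l$ \emph{borderline} if $y_l$ is within $s$ of $S$ or of $BS$. Say that $l$ \emph{fails} if one of the following holds:
\begin{enumerate}
\item[(a)] $|E_l|\ge s$;
\item[(b)] $|y_l-jq_l|\le2BS$ for some integer $j\ne0$;
\item[(c)] $Z_l=1$ and $|V_l|>k_0$.
\end{enumerate}
If $l$ does not fail and is not borderline, then $Y_l=Z_l$. Indeed, without (a) and (b), only the gate with $k=V_l$ can output $1$. It does so exactly when $Z_l=1$, and in that case it is present because (c) does not hold. So $|G(x)-f(x)|$ is at most the number of borderline indices plus the number of failing ones.

There are at most two borderline indices. Since $s\le\delta S$, one exists only if $F(x)\ge1$ and $\beta+\log_BF(x)$ is within $2\delta$ of an integer. This has probability at most $4\delta$.

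Now condition on $\beta$. The failures are then independent. By \eqref{eq:hoeff}, event (a) has probability at most $\delta/(L+1)$.

For (b), let $z=|y_l|/(2Q)$ and $\eta=2BS/Q$. The number $|y_l|/q_l$ is uniform in $[z,2z]$ and must be within $\eta$ of a nonzero integer. This is impossible if $z<1/4$. Otherwise its probability is at most $2\eta(z+1)/z\le10\eta\le\delta/(L+1)$.

Event (c) concerns at most one $l$, for which the mean $y_l/q_l$ of $V_l$ lies in $[0,1]$. By \eqref{eq:hoeff}, it has probability at most $\delta$.

The failure probabilities thus add up to at most $3\delta$, and
\[
\E\exp|G(x)-f(x)|\le(1+4e^2\delta)\exp(3(e-1)\delta)\le\exp(\epsilon/2).
\]
The sum $G$ has $(L+1)(2k_0+1)$ gates. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

For constant $\epsilon$, the choice $B=n$ gives size $O(n^{5/2})$. The choice $B=2$ gives size $O(n^{5/2}\log n)$ and weight $O((n\log n)^{3/2})$. In the second case, we can also split each interval into single values, which gives $O(n^3\log^{3/2}n)$ exact threshold gates. Together with \eqref{eq:two} and Theorem~\ref{th:exact}, this proves the upper bounds in Table~\ref{tab}.

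\section{Bounds on the Size and the Weights of Simulations}\label{sec:bounds}

The hard functions have random weights with $\Theta(n)$ bits. In this section $n$ is large,
\[
\ell=\lfloor10^{-6}n\rfloor,\qquad N=2^{7\ell},
\]
and $x$ is uniform in $\{0,1\}^n$. Given $w\in\{1,\dots,N\}^n$, let $b$ be a most likely value of $w\cdot x$, and define $\fL$ and $\fE$ by \eqref{eq:f}.

\begin{theorem}\label{th:lower}
For all but a $2^{-\Omega(n)}$ fraction of the vectors $w$, the following statements hold for every sum $P$ of size $m\le n^C$ and weight $W\le n^C$.
\begin{enumerate}
\item If $P$ separates $\fL$ or $\fE$, then $\sigma=\Omega(n/\log n)$.
\item If $P$ separates $\fE$, then $m=\Omega(\gamma n^{1/2}/\log^3n)$.
\item If $P$ separates $\fL$, then $m=\Omega(\gamma n^{3/2}/\log^3n)$.
\item If $P$ separates $\fL$ and has only exact threshold gates, then $m=\Omega(\gamma n^2/\log^3n)$.
\item If $P$ is a positive $\epsilon$-simulation of $\fL$ with $0<\epsilon\le1/3$, then $W=\Omega(n^{3/2}/(\epsilon\log n))$.
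\end{enumerate}
\end{theorem}

By \eqref{eq:gs} and part 1, an $\epsilon$-simulation has $\gamma=\Omega(n/(\epsilon\log n))$. Applying the theorem with $C+3$ in place of $C$ gives the bounds that match Section~\ref{sec:constr}.

\begin{corollary}\label{cor:tight}
Let $w$ be as above and $n^{-C}\le\epsilon\le1/3$. An $\epsilon$-simulation of weight at most $n^C$ has size $\Omega(n^{3/2}/(\epsilon\log^4n))$ for $\fE$ and $\Omega(n^{5/2}/(\epsilon\log^4n))$ for $\fL$. If it has only exact threshold gates, its size for $\fL$ is $\Omega(n^3/(\epsilon\log^4n))$.
\end{corollary}

Part 1 of the theorem is a rank argument. For the other parts, we average a gate over the inputs with a given value of $w\cdot x$ and study the frequencies of the resulting function.

We use the following notation. Let $\T=\mathbb R/\mathbb Z$ and $e(z)=\exp(2\pi\mathrm iz)$. For a number or a vector, $\|\cdot\|$ is the Euclidean distance to the nearest integer point. For a set $A$, we write $|A|$ for its Lebesgue measure and $kA$ for the $k$-fold sumset $A+\dots+A$. The symbol $\negl$ stands for a quantity of magnitude $n^{-\omega(1)}$, uniformly over the gates and arguments under consideration. The characteristic function of $x$ satisfies
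\begin{equation}\label{eq:phi}
\varphi(\xi)=\E\,e(\xi\cdot x),\qquad
|\varphi(\xi)|=\prod_i|\cos\pi\xi_i|\le\exp(-\|\xi\|^2).
\end{equation}

\subsection{Random Weights and the Spread}

Split $w=(w',w'')$ and $x=(x',x'')$ into halves of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

\begin{lemma}\label{lem:generic}
For all but a $2^{-\Omega(n)}$ fraction of the vectors $w$, each $u\in\{w',w'',w\}$ satisfies
\begin{equation}\label{eq:generic}
\|\tau u\|\ge\frac{\sqrt n}{100}\min(1,N\|\tau\|)\quad\text{for all }\tau\in\T.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat a half $u$, of length $n'$, and $0\le\tau\le1/2$. First let $\tau\ge1/(2N)$. The integer $j=\lceil1/(8\tau)\rceil$ satisfies $j\le N/4$ and $\|j\tau\|\ge1/8$. So for every $z\le N-j$, one of $\|\tau z\|$ and $\|\tau(z+j)\|$ is at least $1/16$. Consequently $\|\tau u_i\|\ge1/16$ with probability at least $3/8$. By Hoeffding's inequality, this holds for at least $n'/4$ coordinates, except with probability $\exp(-n'/32)$.

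Take a union bound over the multiples of $1/(32N)$ in $[1/(2N),1/2]$. Passing to the nearest such multiple moves each $\tau u_i$ by at most $1/32$. Hence $\|\tau u\|\ge\sqrt{n'}/64\ge\sqrt n/100$ on the whole range. On $[0,1/(2N)]$ the function $\|\tau u\|$ is linear in $\tau$, which gives the remaining case.
\end{proof}

Fix such a $w$. By Fourier inversion, \eqref{eq:phi} and \eqref{eq:generic}, every value of $w'\cdot x'$ or of $w''\cdot x''$ has probability $O(1/(N\sqrt n))$.

Let $d(z)=\Pr(w\cdot x=z)$. The variance of $w\cdot x$ is at most $nN^2/4$, so Chebyshev's inequality gives
\begin{equation}\label{eq:mode}
d(b)\ge\frac1{4N\sqrt n}.
\end{equation}
In the integral $d(z)=\int_\T\varphi(\tau w)e(-\tau z)\,d\tau$, the range $\|\tau\|>1/N$ contributes at most $\exp(-n/10^4)$. On the rest, $|e(\tau t)-1|=O(2^{-\ell})$ for $|t|\le2^{6\ell}$. Therefore
\begin{equation}\label{eq:flat}
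d(b+t)=(1+\negl)\,d(b)\quad\text{for integers }|t|\le2^{6\ell}.
\end{equation}

The next proof applies a polynomial to the entries of a matrix of low rank, which is a standard device (see \cite{alon}).

\begin{proof}[Proof of Theorem~\ref{th:lower}, part 1]
The solutions of $w\cdot x=b$ with a given value of $w'\cdot x'$ have probability $O(1/(N^2n))$. By \eqref{eq:mode}, there are $\Omega(N)$ solutions $(x'_i,x''_i)$ for which $w'\cdot x'_i$ is strictly increasing in $i$. Both functions accept $(x'_i,x''_i)$ and reject $(x'_i,x''_j)$ for $i<j$.

View $P$ as a matrix with rows $x'$ and columns $x''$. Each gate has at most $2nW+1$ distinct rows. So for any constant $z$, the matrix $P-z$ has rank at most $m(2nW+1)+1$. Take the entrywise product of these matrices over the at most $\sigma+1$ values $z$ that $P$ takes on rejected inputs. The product vanishes exactly on the rejected inputs, so it contains a nonsingular triangular matrix of order $\Omega(N)$. Rank is submultiplicative under entrywise products. Thus
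\[
\big(m(2nW+1)+1\big)^{\sigma+1}=\Omega(N),
\]
and $\sigma=\Omega(n/\log n)$.
\end{proof}

\subsection{The Frequencies of One Gate}

Fix a gate $g=\one\{a\cdot x\in I\}$ of weight $W\le n^C$. We may assume that $I$ is an interval of integers in $[-nW,nW]$. For integers $|t|\le2^{6\ell}$, define
\[
p(t)=\Pr(g(x)=1\mid w\cdot x=b+t).
\]
Put $r=\log n$, $K=\lfloor\sqrt n/(400r)\rfloor$ and $V=400W$. Let
\[
\Gamma=\{(\theta,\tau)\in\T^2:\|\theta a+\tau w\|\le r\},
\]
and let $\Lambda$ be the projection of $\Gamma$ to the coordinate $\tau$. Both sets are compact and symmetric, and both contain $0$. For compact $E\subseteq\T$, let $\Theta(E)$ be the compact set of all $\theta$ such that $(\theta,\tau)\in\Gamma$ for some $\tau\in E$. Finally, let $\hat I(\theta)=\sum_{z\in I}e(-\theta z)$, so that
\begin{equation}\label{eq:Ihat}
|\hat I(\theta)|\le\min\big(2nW+1,\,1/(2\|\theta\|)\big).
\end{equation}

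\begin{lemma}\label{lem:rep}
There is a complex measure $\mu$ on $\Lambda$ such that
\begin{equation}\label{eq:rep}
p(t)=\int e(-\tau t)\,d\mu(\tau)+\negl .
\end{equation}
For every compact $E$, its total variation satisfies
\begin{equation}\label{eq:mass}
|\mu|(E)\le O(r)\int_{\Theta(E)}|\hat I(\theta)|\,d\theta.
\end{equation}
In particular, $|\mu|(\T)=O(\log^2n)$.
\end{lemma}
\begin{proof}
By Fourier inversion, $p(t)\,d(b+t)$ equals
\[
\iint_{\T^2}\hat I(\theta)\,\varphi(\theta a+\tau w)\,e(-\tau(b+t))\,d\theta\,d\tau.
\]
Fix $\theta$. By \eqref{eq:generic}, any two values of $\tau$ with $\|\theta a+\tau w\|<\sqrt n/200$ are within $1/N$ of each other. So the integral outside $\Gamma$ is at most
\[
(2nW+1)\big(2\exp(-r^2)/N+\exp(-n/40000)\big)
\]
in absolute value. By \eqref{eq:mode}, this is $\negl\cdot d(b)$.

Let $\mu$ be the projection to $\tau$ of the measure on $\Gamma$ with density $\hat I(\theta)\varphi(\theta a+\tau w)e(-\tau b)/d(b)$. Then \eqref{eq:rep} follows from \eqref{eq:flat}. Again by \eqref{eq:generic}, the section of $\Gamma$ at any $\theta$ has measure $O(r/(N\sqrt n))$. With \eqref{eq:mode}, this gives \eqref{eq:mass}. The last claim follows from \eqref{eq:Ihat}.
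\end{proof}

Even after adding $K$ points of $\Gamma$, the coordinate $\theta$ nearly determines $\tau$.

\begin{lemma}\label{lem:rigid}
If $(\theta,\tau),(\theta',\tau')\in K\Gamma$ and $\|\theta-\theta'\|\le1/V$, then $\|\tau-\tau'\|<1/N$. In particular, among any $V+1$ points of $K\Lambda$, two are at distance less than $1/N$.
\end{lemma}
\begin{proof}
We have
\[
\|(\tau-\tau')w\|\le2Kr+W\sqrt n/V<\sqrt n/100,
\]
so \eqref{eq:generic} gives the first claim. The second follows because, among any $V+1$ values of $\theta$, two are within $1/V$.
\end{proof}

We will show that $\Gamma$ is small because its sumsets would otherwise be too large. This idea comes from the work of Hal\'asz on anti-concentration \cite{halasz}. We need Kneser's inequality for the circle \cite{kneser}: every nonempty compact $A\subseteq\T$ satisfies
\begin{equation}\label{eq:kneser}
|kA|\ge\min(1,k|A|).
\end{equation}
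When $k|A|\ge1$, compactness gives $kA=\T$.

\begin{lemma}\label{lem:high}
For $E=\{\tau:\|\tau\|\ge2^{-4\ell}\}$, we have $|\mu|(E)=O(\log^3n/\sqrt n)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor K/2\rfloor$ and $0<\rho\le1/2$. We claim that $A=\Theta(E)\cap[0,\rho]$ has measure at most $\rho/k$.

Suppose not. Let $\theta^*=\max A>0$, and choose $\tau^*\in E$ with $(\theta^*,\tau^*)\in\Gamma$. Apply \eqref{eq:kneser} in the circle $\mathbb R/\theta^*\mathbb Z$. It shows that every $\theta\in[0,\theta^*]$ is a sum of $k$ elements of $A$ minus $j\theta^*$, for some $0\le j\le k$. Hence every such $\theta$ has a partner $\tau$ with $(\theta,\tau)\in K\Gamma$.

Choose partners for the points $i\theta^*/V$, $i=0,\dots,V$, starting with $0$ and ending with $\tau^*$. By Lemma~\ref{lem:rigid}, consecutive partners are within $1/N$. So $\|\tau^*\|\le V/N<2^{-4\ell}$, a contradiction.

By the claim and \eqref{eq:Ihat}, each dyadic range of $\|\theta\|$ contributes $O(1/K)$ to the integral in \eqref{eq:mass}. So does the range $\|\theta\|\le1/(nW)$. Only $O(\log n)$ ranges are needed, and therefore $|\mu|(E)=O(r\log n/K)$.
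\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, parts 2 and 3]
Frequencies outside $E$ contribute negligibly to $p(0)-p(1)$. So Lemma~\ref{lem:high} gives $|p(0)-p(1)|=O(\log^3n/\sqrt n)$ for every gate. If $P$ separates $\fE$, its means on $w\cdot x=b$ and on $w\cdot x=b+1$ differ by at least $\gamma$. This proves part 2.

For part 3, we compare the two sides of the threshold at $\ell$ scales at once. Define
\[
\adv(g)=\sum_{l=2\ell}^{3\ell-1}2^{-l}\sum_{t=1}^{2^l}\big(p(t)-p(-t)\big).
\]
If $P$ separates $\fL$, then
\begin{equation}\label{eq:sumadv}
\sum_{j=1}^m|\adv(g_j)|\ge\sum_{j=1}^mc_j\adv(g_j)\ge\ell\gamma.
\end{equation}
By \eqref{eq:rep}, $\adv(g)=\int\kappa\,d\mu+\negl$, where
\[
\kappa(\tau)=\sum_{l=2\ell}^{3\ell-1}2^{-l}\sum_{t=1}^{2^l}\big(e(-\tau t)-e(\tau t)\big).
\]
The term with index $l$ is $O(\min(2^l\|\tau\|,1/(2^l\|\tau\|)))$. Summing two geometric series gives $\kappa(\tau)=O(1)$.

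Call $\tau$ a \emph{middle frequency} if $2^{-4\ell}\le\|\tau\|\le2^{-\ell}$. For every other $\tau$, the same estimate gives $\kappa(\tau)=O(2^{-\ell})$. By Lemma~\ref{lem:high}, $|\adv(g)|=O(\log^3n/\sqrt n)$. Now \eqref{eq:sumadv} proves part 3.
\end{proof}

\subsection{Equations and Weight Size}

The last two parts need one more factor of $K$. We obtain it from the fact that a middle frequency is not close to any rational number with a small denominator.

Let $Z=2^{\lceil\sqrt n\rceil}$, and consider the scales $R=2^l$ with $5\ell\le l<6\ell$. Call $R$ \emph{clear} for the gate $g$ if no $\tau\in2\Lambda$ satisfies $1/(ZR)\le\|\tau\|\le Z/R$.

\begin{lemma}\label{lem:clear}
At least half of these scales are clear.
\end{lemma}
\begin{proof}
Let $j=\lfloor\log_2V\rfloor+1$. Suppose that $2\Lambda$ contains $j$ numbers in $[2^{-6\ell}/Z,\,2^{-5\ell}Z]$, each at least twice the previous one. Their $2^j>V$ subset sums lie in $2j\Lambda\subseteq K\Lambda$ and are pairwise more than $1/N$ apart. This contradicts Lemma~\ref{lem:rigid}. So $2\Lambda$ meets only $O(\log n)$ dyadic intervals in this range. Each of them spoils $O(\sqrt n)$ scales, and $\sqrt n\log n=o(\ell)$.
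\end{proof}

At a clear scale $R$, the relation $\|\tau-\tau'\|<1/(ZR)$ is an equivalence relation on $\Lambda$, and different classes are more than $Z/R$ apart. Let $\tau_1,\dots,\tau_h$ represent the classes.

\begin{lemma}\label{lem:growth}
Suppose that $\Lambda$ contains a middle frequency and that $R$ is clear. Then $h\le7V/K$ and $|\Theta(\T)|=O(1/K^2)$.
\end{lemma}
\begin{proof}
We first show that for each $1\le j\le K$, some $\zeta_j\in j\Lambda$ is at distance more than $1/R$ from $(j-1)\Lambda$. If this fails for some $j$, then induction on $i$ gives
\[
i\Lambda\subseteq(j-1)\Lambda+[-i/R,i/R]\quad\text{for all }i\ge0.
\]
Let $\tau\in\Lambda$ be a middle frequency. Each of $0,\tau,\dots,V\tau$ is then within $V/R$ of $K\Lambda$. By Lemma~\ref{lem:rigid}, some $1\le i\le V$ satisfies $\|i\tau\|\le2V/R+1/N<2^{-4\ell}$. But $V\|\tau\|<1/2$, so $\|i\tau\|=i\|\tau\|\ge2^{-4\ell}$. This is a contradiction.

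Consider the points $\zeta_j+\tau_i$, where $1\le i\le h$ and $j$ is a positive multiple of $3$ smaller than $\lfloor K/2\rfloor$. There are at least $hK/7$ of them, and they lie in $\lfloor K/2\rfloor\Lambda$. They are pairwise more than $1/R$ apart. For equal $j$, this holds by the choice of the $\tau_i$. For $j'\ge j+3$, it holds because $\zeta_j+\tau_i-\tau_{i'}\in(j'-1)\Lambda$. Lemma~\ref{lem:rigid} now gives $hK/7\le V$.

For the second bound, let $\Theta_0$ be the compact set of all $\theta$ such that $(\theta,\tau)\in2\Gamma$ for some $\|\tau\|\le1/(ZR)$. The set $\Theta(\T)$ is covered by $h$ translates of $\Theta_0$, one for each class.

For each of the separated points $\zeta$ above, choose $\theta_\zeta$ with $(\theta_\zeta,\zeta)\in\lfloor K/2\rfloor\Gamma$. Every element of $\theta_\zeta+\lfloor K/4\rfloor\Theta_0$ has a partner in $K\Gamma$ within $K/(ZR)$ of $\zeta$. Since $1/R-2K/(ZR)>1/N$, Lemma~\ref{lem:rigid} shows that these translates are pairwise disjoint. There are at least two of them, so each has measure less than $1$. By \eqref{eq:kneser},
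\[
(hK/7)\,\lfloor K/4\rfloor\,|\Theta_0|\le1.
\]
Hence $|\Theta(\T)|\le h|\Theta_0|=O(1/K^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, parts 4 and 5]
If $\Lambda$ contains no middle frequency, then $\adv(g)=\negl$. Such gates do not affect \eqref{eq:sumadv}, so we consider only gates to which Lemma~\ref{lem:growth} applies.

For an exact threshold gate, $|\hat I|\le1$. By \eqref{eq:mass},
\[
|\adv(g)|=O(r/K^2)=O(\log^3n/n).
\]
With \eqref{eq:sumadv}, this proves part 4.

For part 5, let $g$ be an interval gate and $R$ a clear scale. Let $\mu_i$ be the $\mu$-measure of the class of $\tau_i$. By \eqref{eq:rep},
\begin{equation}\label{eq:sparse}
p(t)=\sum_{i=1}^h\mu_i\,e(-\tau_it)+\negl\quad\text{for }|t|\le R.
\end{equation}
Let $p_R$ be the mean of $p(t)$ over $-R\le t\le-1$. Multiply \eqref{eq:sparse} by $e(\tau_it)$ and average over this range. The other classes contribute $O(|\mu|(\T)/Z)=\negl$. Since $p\ge0$, we obtain $|\mu_i|\le p_R+\negl$. Using \eqref{eq:sparse} again, together with $\kappa=O(1)$, gives
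\[
|\adv(g)|\le O(h)\,p_R+\negl\le O(V/K)\,p_R+\negl.
\]
By Lemma~\ref{lem:clear}, the last bound remains true, with twice the constant, when $p_R$ is replaced by its mean $\bar p(g)$ over all $\ell$ scales $R$.

The number $\bar p(g)$ is the mean of $g$ under a distribution on rejected inputs that does not depend on $g$. For a positive $\epsilon$-simulation, \eqref{eq:gs} therefore gives $\sum_j\bar p(g_j)\le\epsilon T\le3\epsilon\gamma$. By \eqref{eq:sumadv},
\[
\ell\gamma\le O(W\log n/\sqrt n)\,\epsilon\gamma+\negl,
\]
which proves part 5.
\end{proof}

For constant $\epsilon$, Theorem~\ref{th:linear} with $B=2$ is thus optimal in size and in weight simultaneously, up to logarithmic factors, among positive simulations of polynomial size and weight.

\section{Applications of the Simulations to Neural Circuits}\label{sec:neural}

We call a gate $\one\{z_1+\dots+z_m\ge k\}$ a MAJORITY gate. Apply \eqref{eq:two} to a positive $1/3$-simulation, and compare the result with $T/2$. This gives the following.

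\begin{corollary}
Every $n$-input linear threshold function is computed by a MAJORITY of $O(n^{5/2})$ small-weight linear threshold gates. It is also computed by a MAJORITY of $O(n^{5/2}\log n)$ gates of weight $O((n\log n)^{3/2})$. For an exact threshold function, $O(n^{3/2})$ gates of weight $O(n\log n)$ suffice.
\end{corollary}

This gate count holds for all threshold functions and is smaller than the $O(n^3/\log n)$ obtained for COMPARISON in \cite{am,ksb}. The weights in \cite{ksb} are only $O(n)$, however.

A smaller $\epsilon$ lets us quantize a hidden layer without adding depth.

\begin{corollary}
A MAJORITY of $k\le n^C$ linear threshold gates with $n$ inputs and arbitrary weights is also a MAJORITY of $O(k^2\sqrt{\log(2k)}\,n^{5/2})$ small-weight linear threshold gates.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:linear} to each gate with $B=n$ and $\epsilon=1/(3k)$. By Lemma~\ref{lem:amp}, all $k$ simulations have the same scale $T$. Their total, divided by $T$, is within $1/3$ of the number of original gates that output $1$. One comparison therefore computes the output.
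\end{proof}

In the other direction, the first layer of a depth-2 circuit with a MAJORITY output is a sum that separates the function computed. By Theorem~\ref{th:lower}, every such small-weight circuit of polynomial size for our hard function $\fL$ has
\[
\Omega\Big(\frac\gamma\sigma\cdot\frac{n^{5/2}}{\log^4n}\Big)
\]
gates. This covers every design in which accepted inputs satisfy at least twice as many constraints as any rejected input, because then $\gamma\ge\sigma$. The COMPARISON circuit of \cite{ksb} has this form once its MDS rate is doubled. A general construction with $n^{5/2-c}$ gates would need an output sum whose spread exceeds its gap by a factor of $\Omega(n^c/\log^4n)$.

\section{Conclusion}

We reduced the size of the small-weight depth-2 circuit for a general threshold gate from $\tilde O(n^5)$ to $O(n^{5/2})$. We also showed that, up to logarithmic factors, $n^{5/2}/\epsilon$ small-weight gates are necessary and sufficient to approximate a worst-case threshold gate by a signed sum. For a linear equation, the answer is $n^{3/2}/\epsilon$.

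Two problems remain open here. The first is whether $5/2$ is still the right exponent when the spread is unrestricted, or when a gate with a large output weight is counted only once. We expect that it is for polynomial output weights, but our proof does not show this. The second is to find a deterministic construction of the same size.

\end{document}
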